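# Linear Contextual Bandits Stay Hard When the Context Rule Is Public

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear contextual bandits become harder when contexts respond to past rewards, but the known proof of this uses an adversary who builds the contexts from the unknown parameter. We show that this knowledge is unnecessary. Consider Gaussian noise, a dimension $d$ and a number of arms $K$ above an absolute constant, and a horizon $T\ge(dK)^{36}$. We construct a deterministic context rule that sees only past arms and rewards and is given to the learner in advance. It forces regret $\Omega(\min\{d,K\}^{1/4}\sqrt{dKT})$ when each arm has its own parameter, and $\Omega(\min\{d,K\}^{1/4}\sqrt{dT})$ when the parameter is shared. Over the unit ball of parameters, both bounds are tight up to logarithms, the first when $K\le d$. In particular, no algorithm attains the $\tilde O(\sqrt{dKT})$ rate stated for balanced linear UCB with adaptive contexts, even if it knows how the contexts are generated.

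## 1 Introduction

The contexts that a bandit sees often depend on its earlier outcomes. For example, who enrolls in a course depends on how earlier students fared. Such feedback has no direct access to the reward model, and the learner may understand it well. We ask whether it can nevertheless change the attainable regret.

Dimakopoulou, Zhou, Athey and Imbens (2019) study $K$ arms with separate $d$-dimensional parameters and reweight the data by propensity scores. Their Theorem 1 states regret $\tilde O(\sqrt{dKT})$ for balanced linear UCB (BLUCB). Their Remark 1 allows the contexts to be chosen by an adversary who has seen the earlier arms and rewards.

Most related work concerns one parameter shared by all arms. For contexts fixed in advance, the regret is $\tilde\Theta(\sqrt{dT})$ (Auer 2002; Chu et al. 2011). For adaptive contexts, Abbasi-Yadkori, Pál and Szepesvári (2011) obtain $\tilde O(d\sqrt T)$, and Foster and Rakhlin (2020) obtain $\tilde O(\sqrt{dKT})$. The closest work is Jin (2026), who shows that the adaptive rate is $\tilde\Theta(\min\{d,K\}^{1/4}\sqrt{dT})$ for long horizons and polynomially many arms. Jin's adversary knows the parameter. It computes the error of the posterior mean and hides one action correlated with that error among decoys.

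An adversary who sees only arms and rewards does not know this error, and there is good reason to expect it to be harmless. If its rule is public, the contexts carry no information beyond the history, and the learner knows the whole sampling mechanism. Under a Gaussian prior, UCB then does achieve the rate stated for BLUCB, on average over the prior (Remark 2).

We prove that, for polynomially long horizons, a public rule can still force the same rate as an adversary who knows the parameter, up to logarithms. This holds in the shared model, and in the arm-specific model when $K\le d$. The new ingredient is to use part of the parameter as secret memory, on which the rule computes through its choice of contexts. The rule thereby finds a context at which one arm is much better than predicted, although neither the rule nor the learner can tell which arm.

The idea of planting an action along the posterior error is Jin's. Precomputed cancelling masks come from secure computation (Beaver 1991; Ishai et al. 2013), and the square layout of a lookup table comes from private information retrieval (Chor et al. 1998). We make no computational assumption.

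## 2 Problem Formulation & Construction

### 2.1 Contextual Bandit Setting

In each of $T$ rounds, the learner sees a context, picks one of $K$ arms, and observes its mean reward plus independent $\mathcal N(0,1)$ noise. We consider two models.

- **Arm-specific.** The context is $x_t\in\mathbb R^d$, and arm $a$ has mean $x_t^\top\theta_a$. We write $\theta=(\theta_1,\dots,\theta_K)$ and $D=dK$.
- **Shared.** The context is a list $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$, with repetitions allowed, and arm $a$ has mean $x_{t,a}^\top\theta$. We write $D=d$.

All context vectors and $\theta\in\mathbb R^D$ have Euclidean norm at most one. The arm-specific model therefore satisfies Assumptions 1 and 2 of Dimakopoulou et al. The regret $R(T)$ is the sum over rounds of the best mean minus the chosen mean. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

**Definition 1.** A *public rule* is a deterministic map from past arms and rewards to the next context. The public minimax regret is
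$$\mathcal R^{\rm pub}=\sup_{\text{rule}}\ \inf_{\text{algorithm}}\ \sup_{\|\theta\|\le1}\mathbb E R(T).$$

The order of the quantifiers matters. If the rule and $\theta$ were chosen together after the algorithm, the rule could have $\theta$ built into it.

We first describe a *restricted game*. In each round the rule also names a set of available arms, the learner must pick one of them, and regret is measured against the best of them. We also ignore the norm constraints for now. Appendix A removes both conveniences.

Let $p=dK$ and $N=\lfloor T/(2p)\rfloor$. Let $k$ be the largest power of two with $4k^2\le\min\{d,K\}$.

### 2.2 Table Lookups with a Hidden Index

A *record* $(i,y)$, with $i\in[k]$ and $y\in\mathbb R^k$, is a set of $2k$ coordinates of $\theta$ that hold $p^3N^{-1/2}(e_i,y)$. In the arm-specific model, these coordinates belong to a single arm.

Suppose the rule has a table $v_1,\dots,v_k\in\mathbb R^k$. For each $l\in[k]$, it forms the query
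$$q_l=(v_{1l},\dots,v_{kl},\,e_l)\in\mathbb R^{2k}.$$
For $N$ rounds it offers a single arm, with feature $q_l/p^3$ on the record and zero elsewhere. The mean reward is $(v_{il}+y_l)/\sqrt N$. Summing these rewards and dividing by $\sqrt N$, for each $l$, gives the output of the *lookup*:
$$v_i+y+\xi,\qquad \xi\sim\mathcal N(0,I_k).$$
The rule needs to know neither $i$ nor $y$.

### 2.3 The Prior and the Rule

The construction consists of independent *modules*, which occupy disjoint coordinates of $\theta$ and are played in turn. A module has $k^2$ arms $(s,i)$, arranged in rows $s\in[k]$ and columns $i\in[k]$.

Besides records, a module contains *cells*. Cell $j$ is a set of $k$ coordinates holding $\sigma\eta_j$, where the $\eta_j\sim\mathcal N(0,I_k)$ are independent. When the rule *offers a direction* $x\in\mathbb R^k$, arm $a$ has mean $\sigma x^\top\vartheta_a$, as follows.

- **Arm-specific.** Form $F=\lfloor K/k^2\rfloor$ disjoint families of $k^2$ arms, and $\lfloor d/(6k)\rfloor$ disjoint blocks of $3k$ context coordinates. Each family–block pair is a module. The first $k$ coordinates of the block hold each arm's own cell, and the other $2k$ can hold one record per arm. The direction $x$ is placed on the first $k$ coordinates, so $\vartheta_a=\eta_a$. Set $L=k/2$.
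- **Shared.** Use $\lfloor d/(3k^2)\rfloor$ modules, each with $k$ cells and $k$ records. Let $h_1=\mathbf 1,h_2,\dots,h_k$ be the rows of a Hadamard matrix, and let $\odot$ be the entrywise product. Arm $(s,i)$ has feature $h_s\odot x$ on cell $i$, so $\vartheta_{(s,i)}=h_s\odot\eta_i$. Set $L=1$.

Each module runs for $k/2$ *stages* of $L$ *episodes*. The total number $M$ of episodes satisfies $D/(96k)\le M\le D/k$. Put
$$n=\Big\lfloor\frac{T}{4Mk^2}\Big\rfloor,\qquad \sigma^2=\frac1{100nk}.$$

**Planted arms.** Each episode has a planted arm $A$. These are drawn in order, before play begins. Each is uniform among the arms whose cell has not been used by an earlier planted arm and whose row has not been used earlier in the same stage. At least $k^2/4$ arms are always eligible.

**Records of a stage.** In the arm-specific model, let $i_s$ be the column of the stage's planted arm in row $s$, or $1$ if there is none. Row $s$ gets the *row record*
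$$(i_s,\ \vartheta_{(s,i_s)}+Z_s),$$
where $Z_s\sim\mathcal N(0,p^2I_k)$ is a fresh *mask*.

In the shared model, every $i_s$ equals the column of the stage's planted arm. Only row $1$ gets a row record, and we define $Z_s=h_s\odot Z_1$.

In both models, an episode whose planted arm is in row $s$ gets the *episode record* $(s,-Z_s)$. A module thus needs $3k^2/4$ records in the arm-specific model and $k$ in the shared model, so they fit. All other coordinates of $\theta$ are zero. This defines the prior.

> **Algorithm 1: The public rule, for one stage of one module**
>
> 1. For each cell $j$, take its feature–reward pairs $(\phi,r)$ from the episodes of earlier stages. Compute $\Sigma=(I+\sigma^2\sum\phi\phi^\top)^{-1}$ and $\hat\eta_j=\sigma\Sigma\sum\phi r$. Define $m_a$ from $\hat\eta$ as $\vartheta_a$ is defined from $\eta$.
> 2. Look up each row record $s$ with the table $-m_{(s,1)},\dots,-m_{(s,k)}$. Call the output $w_s$. In the shared model, set $w_s=h_s\odot w_1$.
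> 3. For each episode of the stage:
>    - Look up its episode record with the table $w_1,\dots,w_k$. Call the output $u$.
>    - Offer the direction $x=\operatorname{sign}(u)/\sqrt k$ for $nk^2$ rounds. Each arm of the module is available until it has been played $n$ times in these rounds.

We call the rewards from the last step *episode rewards*. Every arm is played exactly $n$ times per episode, so $\Sigma$ is the same for all cells of a module.

Let $\xi_s$ and $\xi'$ be the noise vectors of the two lookups, with $\xi_s=h_s\odot\xi_1$ in the shared model. Then
$$w_s=\vartheta_{(s,i_s)}-m_{(s,i_s)}+\xi_s+Z_s .\tag{1}$$
If $A$ is in row $s$, the mask cancels in the second lookup:
$$u=\vartheta_A-m_A+\xi_s+\xi'.\tag{2}$$

The whole schedule takes at most $Mnk^2+DN/2\le T/2$ rounds. Afterwards, all contexts are zero and all arms are available.

## 3 Theoretical Limits under Public Rules

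**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for $d,K\ge C$ and $T\ge(dK)^{36}$. In each model of Section 2.1, there are a public rule and a prior on the unit ball under which every algorithm, even one that knows both, satisfies:*

1. *$\mathbb E R(T)\ge c\min\{d,K\}^{1/4}\sqrt{dKT}$ in the arm-specific model;*
2. *$\mathbb E R(T)\ge c\min\{d,K\}^{1/4}\sqrt{dT}$ in the shared model.*

*The rule uses polynomially many arithmetic operations.*

The proof is in Appendix A.

For tightness we use the upper bounds of Jin (2026). They hold in the shared model of Section 2.1 against arbitrary adaptive contexts. For $2\le K\le d\le T$, the expected regret is
$$O\big([K\log(2KT+1)]^{1/4}\sqrt{dT\log(1+T/d)}\big).$$
For $K\ge d\ge2$ and $T\ge d$, it is
$$O\big(\log(2dT)\sqrt{dT}\min\{\sqrt d,(d\log K)^{1/4}\}\big).$$
The first bound also covers the arm-specific model, by using the features $e_a\otimes x_t$ in dimension $dK$.

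**Corollary 1.** *Under the conditions of Theorem 1, $\mathcal R^{\rm pub}=\tilde\Theta(\min\{d,K\}^{1/4}\sqrt{dT})$ in the shared model. In the arm-specific model with $K\le d$, $\mathcal R^{\rm pub}=\tilde\Theta(K^{3/4}\sqrt{dT})$.*

**Remark 1.** With failure probability $1/T$, the guarantee stated for BLUCB would give expected regret $\tilde O(\sqrt{dKT})$. For $d=K$ and $T=d^{72}$, Theorem 1 exceeds this by a power of $T$. The guarantee therefore cannot hold for all adaptive contexts, whatever weights or confidence widths are used. Assuming that the context mechanism is known does not restore it. Our result does not concern i.i.d. contexts, and it is consistent with the bound stated for balanced Thompson sampling.

**Remark 2.** An isotropic Gaussian prior, on which Jin's lower bound is built, cannot give Theorem 1. Under a public rule, the posterior is then the usual ridge-regression Gaussian, and the next context is a function of the history. Every prediction error is conditionally Gaussian with the usual variance. A union bound validates confidence intervals of $O(\sqrt{\log(KT)})$ standard deviations, and UCB has Bayes regret $\tilde O(\sqrt{DT})$. This is the standard argument of Srinivas et al. (2010) and Russo and Van Roy (2014).

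**Remark 3.** The proof rests on three observations. The masks make the outputs (1) nearly uninformative. The vector (2) points along the planted arm's estimation error, which gives that arm an advantage of order $\sqrt k$ posterior standard deviations. Yet (2) has the same law whichever eligible arm was planted, so the learner cannot find that arm quickly.

The two levels of lookup are what make the bound tight. A direct lookup among $k^2$ arms would use about $k^2$ coordinates per episode and give only the usual $\sqrt{DT}$. Two levels use $O(k)$ coordinates per episode and give $\sqrt{kDT}$.

## 4 Closing Remarks

Balancing is attractive in bandits because the learner knows how its data were collected. We have shown that, when contexts respond to rewards, even complete knowledge of the collection mechanism does not restore the $\sqrt{DT}$ rate.

The rule is a worst-case construction, and we have not optimized the exponent in the horizon condition. In the arm-specific model with $K>d$, a gap remains between our lower bound $d^{3/4}\sqrt{KT}$ and the known upper bound $\tilde O(\min\{K^{3/4}\sqrt{dT},\,d\sqrt{KT}\})$.

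## Appendix A: Proof of Theorem 1

By taking $C$ large, we may assume that $k$ and $p$ exceed any fixed constant. Sections A.1–A.3 concern the restricted game.

### A.1 The Masks Hide the Row Lookups

Draw the noise of the episode rewards in advance, indexed by episode, arm and pull number. In a lookup, the $N$ rewards of a query are determined by their sum and their deviations from their average. The deviations are pure noise, independent of the noise in the sum, so we count them as part of the learner's random seed.

Let $X$ consist of the cells, the planted arms, the episode noise and the lookup noise vectors. It does not include the masks. Each arm is played exactly $n$ times per episode, and no mask appears in (2). By induction over stages, every $m_a$, $u$, $x$ and episode reward is a function of $X$ alone. The learner controls only the order in which it sees an episode's rewards.

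A cell receives at most $nk^2/2$ observations, whose features have entries $\pm k^{-1/2}$. Therefore
$$\Sigma\preceq I,\qquad \Sigma_{ll}\ge\frac1{(\Sigma^{-1})_{ll}}\ge\frac1{1+\sigma^2nk/2}\ge0.99.\tag{3}$$
In the shared model, the vectors $h_s\odot x$ form an orthonormal basis, so $\Sigma$ is a multiple of $I$.

Let $\zeta_j=\sigma\sum\phi\epsilon$, summed over the observations used in $\hat\eta_j$, where $\epsilon$ is the reward noise. Each feature is determined before its noise, so $\mathbb E\|\zeta_j\|^2\le\sigma^2nk^2/2\le k$. Since $\hat\eta_j=(I-\Sigma)\eta_j+\Sigma\zeta_j$, we have
$$\mathbb E\|m_a\|^2\le4k,\qquad \mathbb E\|\vartheta_a-m_a\|^2\le4k.\tag{4}$$
These bounds also hold conditionally on the planted arms.

**Lemma 1.** *Let $W$ list the outputs of all row-record lookups. The law of $(X,W)$ is within total variation distance $p^{-1/2}$ of a law with the same $X$-marginal under which $W$ is independent of $X$.*

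*Proof.* By (1), $W=f(X)+Z$ for some function $f$, where $Z\sim\mathcal N(0,p^2I)$ is independent of $X$. There are at most $p/(2k)$ records, and by (4) each contributes at most $5k$ to $\mathbb E\|f(X)\|^2$. The KL divergence between the laws of $(X,W)$ and $(X,Z)$ is therefore
$$\frac{\mathbb E\|f(X)\|^2}{2p^2}\le\frac5{4p}.$$
Pinsker's inequality finishes the proof. ∎

### A.2 The Planted Arm Is Better and Hard to Find

Fix an episode, with planted arm $A$, lookup output $u$ and direction $x$. Let $\mathcal G$ consist of the planted arms and outputs $u$ of all earlier episodes, together with the episode rewards of all earlier *stages*. Call a cell *unused* if it belongs to no earlier planted arm. Put $z=\vartheta_A-m_A$.

**Lemma 2.** *Given $\mathcal G$, the cells are independent, and each unused cell $j$ of the current module has law $\mathcal N(\hat\eta_j,\Sigma)$. The arm $A$ is uniform on the eligible set and independent of the cells. Given $\mathcal G$, $A$ and all cells other than that of $A$,*
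$$z\sim\mathcal N(0,\Sigma),\qquad u=z+\sqrt2\,g,$$
*where $g\sim\mathcal N(0,I_k)$ is independent of $z$.*

*Proof.* Condition on the cells and reveal the items of $\mathcal G$ in chronological order.

- A planted arm has a conditional law that does not involve the cells.
- By (2), an earlier output has conditional law $\mathcal N(\vartheta_{A'}-m_{A'},2I)$, where $A'$ is its planted arm. Its noise is fresh because no row is used twice in a stage. This factor involves only the cell of $A'$.
- An episode reward has a Gaussian likelihood involving one cell, with a feature determined by earlier items.

The posterior therefore factorizes over cells. For an unused cell, the only factors are its prior and its reward likelihoods, which give $\mathcal N(\hat\eta_j,\Sigma)$.

The claim about $A$ holds by construction, and the last claim follows from (2). In the shared model, multiplying by $h_s$ preserves the law of the error because $\Sigma$ is a multiple of $I$. ∎

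**Lemma 3.** *With probability $1-O(k^2)e^{-\Omega(k)}$, the mean of $A$ exceeds that of every other arm of the module by at least $\sigma\sqrt k/4=1/(40\sqrt n)$.*

*Proof.* Condition as in the last claim of Lemma 2. For every arm $a$ we can write $\vartheta_a=v+h\odot z$, with $v$ and $h$ fixed by the conditioning:

- If $a=A$, then $v=m_A$ and $h=\mathbf1$.
- If $a$ uses another cell, then $v=\vartheta_a$ and $h=0$.
- If $a\ne A$ uses the same cell, which happens only in the shared model, then $h$ is the product of two distinct Hadamard rows and $v=h\odot m_A$. Here $\sum_lh_l=0$.

Except with probability $O(k^2)e^{-\Omega(k)}$, the vector $z$ and all the $\eta_j$ of the module have norm at most $2\sqrt k$. Since $m_A=\vartheta_A-z$, we may restrict to conditionings under which $\|v\|\le4\sqrt k$ for every arm.

Let $\psi(t)=\mathbb E\operatorname{sign}(t+\sqrt2g_1)$. This function is odd, and $|\psi(t)|$, $|\psi'(t)|$ and $|t\psi'(t)|$ are all at most $1$. Given $z$,
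$$x^\top\vartheta_a=k^{-1/2}\sum_l(v_l+h_lz_l)\operatorname{sign}(u_l)$$
is a sum of independent terms. When $\|z\|\le2\sqrt k$, their squared magnitudes sum to at most $36$. The conditional mean of the sum is
$$k^{-1/2}\sum_l(v_l+h_lz_l)\psi(z_l),$$
which is a $6$-Lipschitz function of $z$.

Apply Hoeffding's inequality given $z$, and then Gaussian concentration with $\Sigma\preceq I$. Except with probability $O(1)e^{-\Omega(k)}$, the value $x^\top\vartheta_a$ is within $0.1\sqrt k$ of its mean, which is
$$k^{-1/2}\sum_lh_l\sqrt{\frac2\pi}\,\frac{\Sigma_{ll}}{\sqrt{\Sigma_{ll}+2}}.$$
By (3), this mean is at least $0.45\sqrt k$ when $a=A$. It is zero in the other two cases, using that $\Sigma$ is a multiple of $I$ in the third. A union bound over the $k^2$ arms completes the proof. ∎

**Lemma 4.** *Let $Y$ list the episode rewards of the current stage, through the end of the current episode. Let $\hat S$ be a set of at most $k^2/64$ arms, computed from $(\mathcal G,u,Y)$ and independent randomness. Then $\Pr(A\in\hat S)\le0.15$.*

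*Proof.* Consider a second experiment. After $u$ is generated, replace the cell of $A$ by an independent draw from its law given $\mathcal G$. Generate all of $Y$ from the resulting cells, keeping the same directions.

By Lemma 2, given $(\mathcal G,A)$, the resulting cells are independent of $u$ and have a law that does not depend on $A$. Also, $u\sim\mathcal N(0,\Sigma+2I)$ whatever $A$ is. So in this experiment $A$ is independent of $(u,Y)$ given $\mathcal G$, and
$$\Pr(A\in\hat S)\le\frac{k^2/64}{k^2/4}=\frac1{16}.$$

In both experiments, the noise in $Y$ is independent of $\mathcal G$, $A$, $u$ and the cells. This is because the estimates $m_a$ are not updated during a stage.

Let $\delta$ be the difference between the original vector $\eta_j$ of the cell of $A$ and its replacement. Given $(\mathcal G,A)$, it has law $\mathcal N(0,2\Sigma)$. By the chain rule, the KL divergence between the experiments is at most
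$$\frac{n\sigma^2}{2}\,\mathbb E\sum_\phi(\phi^\top\delta)^2,$$
where the sum has one feature for each episode–arm pair in $Y$ that uses this cell.

The features from the current episode are orthonormal, so they contribute at most $\mathbb E\|\delta\|^2\le2k$. Earlier episodes of the stage exist only in the arm-specific model. There are fewer than $k/2$ of them, and each has one $\mathcal G$-measurable unit feature, which contributes at most $2$.

The divergence is thus at most $3n\sigma^2k/2=0.015$. Pinsker's inequality gives
$$\Pr(A\in\hat S)\le\tfrac1{16}+\sqrt{0.0075}<0.15.\qquad∎$$

### A.3 Regret in the Restricted Game

Call an episode *costly* if it takes place and its regret against the available arms is at least $k^2\sqrt n/5120$.

Let $B=p^6/\sqrt T$. To enforce the norm constraints, make two changes. Replace $\theta$ by $0$ whenever $\|\theta\|>B$. Also, let the rule end its schedule and switch to zero contexts if it ever forms a query with $\|q_l\|>p^3$.

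**Lemma 5.** *In this bounded restricted game, for every algorithm, each episode is costly with probability at least $3/4$.*

*Proof.* First consider the game without the two changes. Let $\hat S$ be the set of arms that use up their $n$ plays during the first $nk^2/64$ rounds in which the episode's direction is offered. Then $|\hat S|\le k^2/64$.

The set $\hat S$ is a function of $(\mathcal G,u,Y,W)$ and the learner's seed. Lemmas 1 and 4 therefore give
$$\Pr(A\in\hat S)\le0.15+p^{-1/2}.$$
If $A\notin\hat S$, then $A$ is available throughout these rounds and is played fewer than $n$ times. If the event of Lemma 3 also holds, the episode's regret is at least
$$\Big(\frac{nk^2}{64}-n\Big)\frac1{40\sqrt n}\ge\frac{k^2\sqrt n}{5120}.$$

It remains to bound the probability that either change takes effect. By (1) and (4), every vector in a lookup table has expected squared norm at most $2kp^2$. Summing over all queries gives
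$$\mathbb E\sum\|q_l\|^2\le\frac p{2k}\,(k+2k^2p^2)\le p^4.$$
So some query has norm above $p^3$ with probability at most $p^{-2}$.

Each unscaled record also has expected squared norm at most $2kp^2$. Since $N\ge T/(4p)$ and $n\ge T/(8p^2)$,
$$\mathbb E\|\theta\|^2\le\sigma^2p+\frac{p^6}{N}\,p^3\le\frac{5p^{10}}T.$$
Hence $\Pr(\|\theta\|>B)\le5p^{-2}$.

Altogether, the episode is costly with probability at least
$$0.85-p^{-1/2}-O(k^2)e^{-\Omega(k)}-6p^{-2}\ge\tfrac34.\qquad∎$$

### A.4 Removing the Availability Restriction

It suffices to show that each episode is costly with probability at least $1/2$ in the actual model. Regret is nonnegative in every round and $n\ge T/(8Mk^2)$, so this gives
$$\mathbb ER(T)\ge\frac{Mk^2\sqrt n}{10240}=\Omega\big(\sqrt{Mk^2T}\big)=\Omega\big(\sqrt{kDT}\big).\tag{5}$$
Since $k\ge\sqrt{\min\{d,K\}}/4$, this is the claim of Theorem 1.

**Shared model.** List the features of the available arms, repeating some to fill all $K$ positions. Since $B\le1$, Lemma 5 applies directly.

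**Arm-specific model.** The blocks use at most $d/2$ context coordinates, so $k^2+2$ more are free. We use them to make unavailable arms unattractive.

Treat any leftover arms as family $F+1$, and let $\omega_1,\dots,\omega_{F+1}$ be equally spaced unit vectors in $\mathbb R^2$. On the free coordinates, give arm number $i$ of family $f$ the fixed parameter $(\omega_f,e_i)/p$. To make a subset $S$ of family $f$ available, put $(\omega_f,\mathbf 1_S)/p$ on these coordinates of the context. On the other coordinates, halve the context and double the parameter. All norms are then at most one.

The free coordinates add exactly $2p^{-2}$ to the mean of each available arm. They add at most $2p^{-2}-2p^{-4}$ to every other mean, because
$$1-\cos\frac{2\pi}{F+1}\ge\frac8{(F+1)^2}\ge\frac2{p^2}.$$
The remaining part of any mean has magnitude at most $B$, and $2B\le p^{-4}$. Hence each play of an unavailable arm costs regret at least $p^{-4}$. The rule ignores such a round and repeats its context.

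Let $U$ be the number of these rounds. We may assume $\mathbb ER(T)\le p\sqrt T$, since otherwise the theorem already holds. Then $\mathbb EU\le p^5\sqrt T$.

Now consider a modified game in which an unavailable arm returns only the known contribution of the free coordinates, plus noise. By the chain rule, the KL divergence of the actual joint law of $\theta$ and the history from the modified one is at most
$$\frac{B^2}2\,\mathbb EU\le\frac{p^{17}}{2\sqrt T}\le\frac1{2p}.$$

An algorithm for the restricted game can simulate the modified game. It generates the rewards of unavailable arms itself, and plays arbitrarily if the simulated horizon runs out. If $U\le T/2$, the schedule finishes within the horizon. So by Lemma 5, for any fixed episode, the event "the episode is costly or $U>T/2$" has probability at least $3/4$ in the modified game.

By Pinsker's and Markov's inequalities, the episode is costly in the actual game with probability at least
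$$\frac34-\frac1{2\sqrt p}-\frac{2p^5}{\sqrt T}\ge\frac12.$$
Regret against all arms is at least regret against the available arms, so (5) holds. This proves Theorem 1. ∎
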